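\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FL}{\mathfrak F^{\lambda}}
\newcommand{\FR}{\mathfrak F^{rmc}}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\step}[1]{\par\medskip\noindent\fbox{#1}\ }

\title{Bounded Branch-and-Bound Trees for Smoothed\\ Multilinear Covering on Bounded-Degree Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a linear cost subject to one covering constraint, given by a positive sum of mixed-integer multilinear functions of $n$ nonnegative variables. The data and degrees are bounded, a fixed fraction of the variables is continuous, the costs carry Gaussian noise of fixed size, and the right-hand side is random on the scale of $n$. If the interaction graph is planar, or more generally has square-root separators, then with probability $1-\varepsilon$ spatial branch-and-bound with term-wise convex hulls certifies an exact global optimum in a number of nodes that stays bounded as $n$ grows. We also show, for variable branching without cuts or bound tightening, that recursive McCormick relaxations can need $2^{\Omega(n)}$ nodes on such programs, and that the hulls can need $\exp(n^{2/3-o(1)})$ nodes on a three-dimensional grid.
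\end{abstract}

\section{Introduction}

Global solvers treat a nonconvex mixed-integer program by relaxing its terms one at a time and closing the remaining gap with spatial branch-and-bound (B\&B). For a mixed-integer multilinear function (MIMF), a product of continuous and binary variables, Nagarajan, Sundar, Hijazi and Bent \cite{nshb} proposed an extreme-point formulation $\FL$ and a recursive McCormick formulation $\FR$. On a random covering problem with overlapping terms, they saw the integrality gap of $\FL$ almost vanish as the problem grew, while that of $\FR$ persisted. This raises the question behind all such formulations: when do the hulls of the individual terms make a large nonconvex program easy to solve globally?

We address this question for the covering problem of \cite{nshb}, with its chain of terms replaced by a general network, in the smoothed model (A1)--(A3) below. If the network has square-root separators, then with probability $1-\varepsilon$ a bounded number of linear programs built from $\FL$ solves the nonconvex program exactly, whichever variables are chosen for branching (Theorem~\ref{thm:main}). The noise may be any fixed positive amount. Both the formulation and the geometry matter. If a fixed fraction of the terms has three or more continuous factors with positive lower bounds, and the right-hand side is not extreme, then $\FR$ needs exponentially many nodes (Theorem~\ref{thm:rmc}). On a three-dimensional torus with weak noise, $\FL$ itself needs $\exp(n^{2/3-o(1)})$ nodes (Theorem~\ref{thm:3d}).

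In the worst case, closing most of the gap does not control the size of a B\&B tree \cite{cb}. Dey, Dubey and Molinaro \cite{ddm} proved polynomial tree sizes for random binary linear programs with a fixed number of constraints. Their result has been extended to other distributions \cite{bdht,bdm}, and their method to two-stage packing programs \cite{dmx}. From this line of work, which goes back to the gap bounds of \cite{df}, we take the idea of absorbing slack with variables of small reduced cost. We know of no earlier bound of this kind for nonconvex programs whose terms overlap throughout a network.

The difficulty with overlapping terms is that a large group of variables can become fractional together. The Lagrangian of our program is a ferromagnet in a random field, and such a group is called an avalanche in physics. Imry and Ma \cite{im} predicted, and Aizenman and Wehr \cite{aw} proved, that random fields remove macroscopic jumps in two dimensions. We need more, namely avalanches of bounded size. Exponential decay of correlations is known for the homogeneous nearest-neighbour Ising model on $\mathbb Z^2$ \cite{dx,ahp}, and power-law decay for finite-range pair interactions \cite{ap}. Our main technical result, Theorem~\ref{thm:small}, bounds typical avalanches without translation invariance or planarity and for terms of any fixed degree. It applies the Aizenman--Wehr device of shifting the field in a region to a different quantity: the rate at which the shift moves thresholds \emph{outside} the region.

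\medskip\noindent
\textbf{Notation} The set of variables is $V$, with $|V|=n$. A subset of $V$ is identified with its indicator vector, and $c(S)=\sum_{v\in S}c_v$. We fix a parameter $\kappa\geqslant2$. The letter $C$ stands for positive constants that depend only on $\kappa$ and may change from line to line. A subscript, as in $C_K$, shows a further dependence. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\medskip
A \emph{term} is a weighted MIMF $w\prod_{i\in\mathcal I}x_i\prod_{j\in\mathcal J}z_j$, where $w>0$, $0\leqslant\ell_i\leqslant x_i\leqslant u_i$ and $z_j\in\{0,1\}$. We require a sum of terms to reach a given level. After rescaling every variable to $[0,1]$ and moving constants to the right, the program reads
\begin{equation}\label{eq:P}
\OPT=\min\Big\{\bm c^T\bm y:\ g(\bm y):=\sum_e a_e\prod_{v\in e}y_v\geqslant D,\ \ \bm y\in[0,1]^V,\ \ y_v\in\{0,1\}\text{ for binary }v\Big\}.
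\end{equation}
Here the \emph{monomials} $e$ are nonempty subsets of $V$ and $a_e>0$. The \emph{network} is the graph on $V$ in which two variables are adjacent when they share a term. We write $\Gamma(v)$ for $v$ together with its neighbours, and $\partial B$ for the set of edges leaving $B\subseteq V$.

\paragraph{Smoothed Model:} The data are arbitrary, subject to the following assumptions.
\begin{itemize}
\item[(A1)] Each term has at most $\kappa$ factors, and each variable occurs in at least one and at most $\kappa$ terms. The weights, the widths $u_i-\ell_i$ and the nonzero $\ell_i$ lie in $[1/\kappa,\kappa]$. At least $n/\kappa$ variables are continuous.
\item[(A2)] The costs $c_v$ are independent Gaussians with means in $[-\kappa,\kappa]$ and standard deviations in $[1/\kappa,\kappa]$.
\item[(A3)] $D$ is independent of $\bm c$ and has a density bounded by $\kappa/n$.
\end{itemize}
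Assumptions (A1) and (A2) hold throughout. By (A1) there is $b=b(\kappa)\geqslant1$ with $a_e\geqslant|e|/b$ and $\sum_{e\ni v}a_e\leqslant b$. For $X\subseteq Y$ this gives
\begin{equation}\label{eq:gain}
|Y\setminus X|/b\ \leqslant\ g(Y)-g(X)\ \leqslant\ b\,|Y\setminus X|,
\end{equation}
where the left inequality assumes that each $v\in Y\setminus X$ lies in a monomial contained in $Y$.

The network has \emph{square-root separators} if every set of $s$ vertices can be split, by deleting at most $\kappa\sqrt s$ of them, into two mutually nonadjacent parts of size at most $2s/3$. For suitable $\kappa$ this covers planar graphs \cite{lt}, graphs with a fixed excluded minor \cite{ast}, and the chain of \cite{nshb}.

\paragraph{Term-wise Hulls:} It is shown in \cite{nshb} that $\FL$ is the convex hull of two sets. One is the extreme-point formulation of $\prod_i x_i$ with $\bm z=\bm1$. In the other, the value of the term is zero, $\bm x$ ranges over its box, and $\bm z$ ranges over $\{\bm z\in[0,1]^{\mathcal J}:\bm1^T\bm z\leqslant|\mathcal J|-1\}$. This last polytope is integral, so $\FL$ projects onto the convex hull of the graph of the MIMF, as conjectured in \cite{nshb}.

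Let $Q\subseteq[0,1]^V$ be a box. Each term is supermodular on $Q$. Its concave envelope is therefore its expectation when all coordinates are rounded to the ends of their intervals using one common uniform random number \cite{lov,lnl}. Hence the bound $\LB(Q)$ given by $\FL$ is the minimum of $\E\,\bm c^T\bm Y$ over random vertices $\bm Y$ of $Q$ with $\E\,g(\bm Y)\geqslant D$. By duality,
\begin{equation}\label{eq:dual}
\LB(Q)=\sup_{\mu\geqslant0}\Lambda_Q(\mu),\qquad \Lambda_Q(\mu)=\mu D+\min_{\bm y\in Q}L_\mu(\bm y),\qquad L_\mu(\bm y)=\bm c^T\bm y-\mu g(\bm y).
\end{equation}
If $\mu$ attains the supremum, every optimal solution of the relaxation is a convex combination of vertices of $Q$ that minimize $L_\mu$. At the root box $[0,1]^V$ we write $\LB$ and $\Lambda$.

\paragraph{Branch-and-Bound:} The algorithm selects an open box of least bound and an optimal solution $\bm y$ of its relaxation. If $\bm y$ is feasible for \eqref{eq:P}, it stops, and $\bm y$ is a global optimum. No tolerance is used. Otherwise it branches on any variable that lies strictly inside its interval. A binary variable is fixed to $0$ or $1$. A continuous interval is split at any point that leaves at least a fraction $1/\kappa$ on each side. The relaxations are rebuilt on the two new boxes, and infeasible relaxations are discarded. There are no other cuts and there is no bound tightening.

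\section{Root relaxation of $\FL$}

The function $L_\mu$ is submodular. We use the comparison principle of Topkis \cite{top}: if $F$ is submodular, $F-F'$ is nondecreasing, $X$ minimizes $F$ and $X'$ is the only minimizer of $F'$, then $X\subseteq X'$. Indeed,
\[
F'(X\cup X')-F'(X')\leqslant F(X\cup X')-F(X')\leqslant F(X)-F(X\cap X')\leqslant0 .
\]
Thus a unique minimizer of $L_\mu$ can only grow when $\mu$ increases, when costs decrease, or when variables held fixed are raised from $0$ to $1$.

Call $\bm c$ \emph{generic} if distinct sets have distinct costs and no three of the points $(g(S),c(S))$ lie on a nonvertical line. Any three vertices of a cube are affinely independent, so this excludes only finitely many hyperplanes. We always take $\bm c$ generic. The chain in the next lemma is classical (see \cite{gs}).

\begin{lemma}\label{lem:chain}
There are numbers $0<\theta_1<\dots<\theta_s$ and sets $\{v:c_v<0\}=S_0\subset\dots\subset S_s=V$ such that $S_{i-1}$ and $S_i$ are the only sets minimizing $L_{\theta_i}$. For every other $\mu\geqslant0$ the minimizer $S(\mu)$ is unique and belongs to the chain. Each $A_i=S_i\setminus S_{i-1}$ is connected in the network, and $\gamma_i=g(S_i)-g(S_{i-1})$ satisfies
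\[
\theta_i=c(A_i)/\gamma_i,\qquad |A_i|/b\leqslant\gamma_i\leqslant b|A_i| .
\]
\end{lemma}
\begin{proof}
Let the $\theta_i$ be the breakpoints of $\mu\mapsto\min_SL_\mu(S)$. By genericity there are two minimizers at a breakpoint and one elsewhere. The union and intersection of minimizers are minimizers, so the two are nested. If $A_i$ split into nonadjacent parts $X$ and $X'$, then $S_{i-1}\cup X$ would be a third minimizer. Each $v\in A_i$ has positive cost, so it lies in a monomial contained in $S_i$, and \eqref{eq:gain} applies.
\end{proof}

We call $A_i$ an \emph{avalanche}, with \emph{threshold} $\theta_i$ and \emph{gain} $\gamma_i$. For $v\in A_i$ put $A(v)=A_i$ and $\theta(v)=\theta_i$. For $v\in S_0$ put $A(v)=\emptyset$ and $\theta(v)=0$. Removing $v$ from a minimizer, or adding a whole monomial that contains $v$, shows that
\begin{equation}\label{eq:theta}
c_v/b\leqslant\theta(v)\leqslant b\sum_{w\in\Gamma(v)}|c_w|,\qquad\text{and hence}\qquad \Pr[\theta(v)\geqslant M]\leqslant C/M .
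\end{equation}
If $g(S_{i-1})<D<g(S_i)$, the root solution is fractional exactly on $A_i$, and we call $A_i$ \emph{critical}. If $D\leqslant g(S_0)$ or $D>g(V)$, the algorithm stops at the root. Under (A3),
\begin{equation}\label{eq:crit}
\Pr[A_i\text{ is critical}\mid\bm c]\leqslant\kappa b\,|A_i|/n .
\end{equation}

We next bound the effect of the outside of a region on the thresholds inside it. For $B\subseteq V$ and $j\in\{0,1\}$, hold all variables outside $B$ at $j$. The minimizer $X^j(\mu)\subseteq B$ is unique for all but finitely many $\mu$ and grows with $\mu$. Let $\theta_B^j(v)\in[0,\infty]$ be the value at which $v\in B$ enters it. This value depends only on the costs in $B$. Put $t(v)=e^{-\theta(v)}$ and $t^j_B(v)=e^{-\theta^j_B(v)}$.

\begin{lemma}\label{lem:bdry}
We have $t_B^0(v)\leqslant t(v)\leqslant t_B^1(v)$ for $v\in B$, and $\sum_{v\in B}\big(t_B^1(v)-t_B^0(v)\big)\leqslant b^2|\partial B|$.
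\end{lemma}
\begin{proof}
The comparison principle gives $X^0(\mu)\subseteq S(\mu)\cap B\subseteq X^1(\mu)$, which is the first claim. For $X\subseteq B$ let $g^0(X)=g(X)$ and $g^1(X)=g(X\cup(V\setminus B))-g(V\setminus B)$. Then $0\leqslant g^1-g^0\leqslant b|\partial B|$. Each element of $X^1\setminus X^0$ has positive cost, so it lies in a monomial contained in $X^1\cup(V\setminus B)$. By \eqref{eq:gain},
\[
|X^1\setminus X^0|/b\leqslant g^1(X^1)-g^1(X^0)\leqslant g^1(X^1)-g^0(X^0).
\]
The function $E^j(\mu)=\min_X\,(c(X)-\mu g^j(X))$ has derivative $-g^j(X^j(\mu))$, and $E^0(0)=E^1(0)$. Therefore
\[
\int_0^\mu|X^1(\nu)\setminus X^0(\nu)|\,d\nu\leqslant b\big(E^0(\mu)-E^1(\mu)\big)\leqslant b^2\mu|\partial B| .
\]
Multiply by $e^{-\mu}$ and integrate over $\mu>0$. The left side becomes $\int_0^\infty e^{-\nu}|X^1(\nu)\setminus X^0(\nu)|\,d\nu$, which is the sum in the statement.
\end{proof}

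Call an avalanche $A_i$ \emph{$h$-degenerate} if one of the following holds:
\begin{itemize}
\item[(i)] some $w\notin A_i$ adjacent to $A_i$ has $|\theta(w)-\theta_i|\leqslant h$;
\item[(ii)] some nonempty $X\subsetneq A_i$ has $L_{\theta_i}(S_{i-1}\cup X)\leqslant L_{\theta_i}(S_{i-1})+h$.
\end{itemize}

\begin{lemma}\label{lem:ties}
The expected number of $h$-degenerate avalanches of size at most $K$ is at most $C_Khn$. If $\nu$ counts the avalanches of size at most $K$ with threshold in a fixed interval of length $1/n$, then $\E\,\nu^2\leqslant C_K$.
\end{lemma}
\begin{proof}
A \emph{candidate} is a connected set $A$ with $|A|\leqslant K$, together with $0/1$ values for its outside neighbours. These values determine the increase $\gamma_X$ of $g$ when $X\subseteq A$ is switched on, and we keep only candidates with $\gamma_A>0$. There are at most $C_Kn$ candidates. Every avalanche of size at most $K$ arises from one, with threshold $c(A)/\gamma_A$.

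Fix a candidate that arises from an avalanche $A_i$. In case (i), if $\theta(w)<\theta_i$ then $\theta(w)=\theta^0_{V\setminus A}(w)$, because $S(\mu)$ avoids $A$ for $\mu<\theta_i$. Likewise, if $\theta(w)>\theta_i$ then $\theta(w)=\theta^1_{V\setminus A}(w)$. So $c(A)/\gamma_A$ is within $h$ of one of $C_K$ numbers that are independent of the costs in $A$. This has probability at most $C_Kh$. In case (ii), with $\beta=\gamma_X/\gamma_A\in[0,1]$, the Gaussian $(1-\beta)c(X)-\beta\,c(A\setminus X)$ lies in $[0,h]$. Its variance is at least $1/(4\kappa^2)$, so this has probability at most $Ch$. Summing over candidates and $X$ proves the first claim.

For each candidate, $c(A)/\gamma_A$ falls in the given interval with probability at most $C_K/n$. These events are independent for disjoint sets $A$, and distinct avalanches are disjoint. Hence $\E\,\nu\leqslant C_K$ and $\E\,\nu(\nu-1)\leqslant C_K$.
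\end{proof}

\begin{theorem}\label{thm:small}
For every $\varepsilon>0$ there is $K=K(\kappa,\varepsilon)$ with the following property. If (A1) and (A2) hold and the network has square-root separators, then
\[
\E\,\big|\{v:|A(v)|>K\}\big|\leqslant\varepsilon n .
\]
\end{theorem}
\begin{proof}
For each $1\leqslant r\leqslant n$ there is a partition $\mathcal P_r$ of $V$ with
\begin{equation}\label{eq:part}
r\leqslant|B|\leqslant3r\quad(B\in\mathcal P_r),\qquad\sum_{B\in\mathcal P_r}|\partial B|\leqslant Cn/\sqrt r .
\end{equation}
To see this, repeatedly split every part of size $s>r$, and charge $\kappa/\sqrt s$ to each of its vertices. The charges to a vertex sum to at most $C/\sqrt r$, so at most $Cn/\sqrt r$ vertices are deleted. Treat these as singleton parts and merge the parts greedily.

Define
\[
Z_B^K=\sum_{v\in B}t(v)\,\mathbf 1\{|A(v)|>K\},\qquad f(K)=\E\,Z_V^K/n .
\]
We show that $Z_B^K$ is nearly deterministic when $r$ is much larger than $K$, while $Z_B^{6r}$ is small with a probability that does not depend on $r$. Together these facts force $f$ to decrease.

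\step{$Z_B^K$ is nearly deterministic}
We claim that for all $K$ and $\zeta>0$ there is $r=r(\kappa,K,\zeta)\geqslant K$ such that, when $n\geqslant r$, there are constants $m_B\in[0,|B|]$ with
\begin{equation}\label{eq:conc}
\sum_{B\in\mathcal P_r}\E\,|Z_B^K-m_B|\leqslant\zeta n .
\end{equation}
Take $0<\eta\leqslant1/64$ and $r_0\leqslant r$. For $v\in P\in\mathcal P_{r_0}$ put $\tilde t(v)=t^0_P(v)$. Link two adjacent vertices when their values of $\tilde t$ differ by at most $2\eta$. Let $\chi_v=1$ if $c_v>0$ and the linked component of $v$ has more than $K$ vertices, and let $\chi_v=0$ otherwise.

Call $v$ \emph{accurate} if $|\tilde t-t|\leqslant\eta$ at all vertices within distance $K$ of $v$. By Lemma~\ref{lem:bdry} and \eqref{eq:part}, at most $C_Kn/(\eta\sqrt{r_0})$ vertices are not accurate. Let $v$ be accurate. If $|A(v)|>K$, then $\chi_v=1$, since $A(v)$ is connected and $t$ is constant on it. If $|A(v)|\leqslant K$ and $\chi_v=1$, then a link leaves $A(v)$, so an outside neighbour $w$ has $|t(w)-t(v)|\leqslant4\eta$. In that case either $t(v)<\sqrt\eta$ or $A(v)$ is $8\sqrt\eta$-degenerate. Lemma~\ref{lem:ties} now gives
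\[
\sum_{v\in V}\E\,\big|\tilde t(v)\chi_v-t(v)\mathbf 1\{|A(v)|>K\}\big|\leqslant C_Kn\Big(\frac1{\eta\sqrt{r_0}}+\sqrt\eta\Big).
\]
The variable $\tilde t(v)\chi_v$ depends only on the costs in the members of $\mathcal P_{r_0}$ that come within distance $K$ of $v$. It is therefore uncorrelated with all but $C_Kr_0$ of the others, and its sum over $B$ has variance at most $C_Kr_0|B|$. Let $m_B$ be the mean of this sum. The left side of \eqref{eq:conc} is then at most
\[
C_Kn\big(\sqrt\eta+1/(\eta\sqrt{r_0})+\sqrt{r_0/r}\,\big).
\]
Choosing $\eta$, $r_0$ and $r$ in this order proves the claim.

\step{$Z_B^{6r}$ is small with fixed probability}
Fix $\delta>0$, and call $B\in\mathcal P_r$ \emph{good} if $|\partial B|\leqslant\sqrt r/\delta$. By \eqref{eq:part}, the other members of $\mathcal P_r$ contain at most $C\delta n$ vertices. We claim that there is $p=p(\kappa,\delta)\in(0,1)$, independent of $r$, such that
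\begin{equation}\label{eq:p}
\Pr\big[Z_B^{6r}\leqslant\delta|B|\big]\geqslant p\qquad\text{for every good }B.
\end{equation}
Write $\bm c=\bm c'+s\bm 1_B$, where $s$ is the average of the costs in $B$ weighted by their inverse variances. Then $s$ is Gaussian, is independent of $\bm c'$, and has standard deviation at least $1/(\kappa\sqrt{3r})$. Fix $\bm c'$. Almost surely, all but finitely many $s$ give generic costs. Consider
\[
\Phi(s)=\sum_{v\notin B}t(v).
\]
By the comparison principle, $\Phi$ is nonincreasing. By Lemma~\ref{lem:bdry}, applied to $V\setminus B$, its values lie in an interval of length $b^2|\partial B|$. Near a generic $s$ the chain does not change, and $d\theta_i/ds=|A_i\cap B|/\gamma_i$. Hence
\[
-\Phi'(s)=\sum_ie^{-\theta_i}\,\frac{|A_i\setminus B|\,|A_i\cap B|}{\gamma_i}\geqslant\frac{Z_B^{6r}}{2b},
\]
because $|A_i|>6r$ implies $|A_i\setminus B|\geqslant|A_i|/2\geqslant\gamma_i/(2b)$. It follows that $\int Z_B^{6r}\,ds\leqslant2b^3|\partial B|$. For good $B$, the set of $s$ with $Z_B^{6r}>\delta|B|$ thus has measure at most $2b^3/(\delta^2\sqrt r)$. This is at most $C/\delta^2$ standard deviations of $s$. Among sets of a given measure, an interval centred at the mean has the largest Gaussian probability, and \eqref{eq:p} follows.

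\step{Iteration}
Given $K$, take $\zeta=p\delta$, let $r$ be as in \eqref{eq:conc}, and put $K'=6r$. Suppose $n\geqslant r$. On the event in \eqref{eq:p},
\[
m_B-\delta|B|\leqslant|m_B-Z_B^K|+\big(Z_B^K-Z_B^{K'}\big).
\]
The right side is always nonnegative, so for good $B$ its expectation is at least $p(m_B-\delta|B|)$. Sum over good $B$, use $m_B\leqslant|B|$ for the others, and apply \eqref{eq:conc}. This gives $f(K)\leqslant C\delta+(f(K)-f(K'))/p$, that is,
\[
f(K')\leqslant(1-p)f(K)+Cp\delta .
\]
The same inequality holds when $n<r$, since then $f(K')=0$. Starting from $K=1$ and iterating $j$ times, we reach a value $K_j$, depending only on $\kappa$, $\delta$ and $j$, with $f(K_j)\leqslant(1-p)^j+C\delta$. By \eqref{eq:theta},
\[
\E\,\big|\{v:|A(v)|>K_j\}\big|\leqslant\big(e^Mf(K_j)+C/M\big)n .
\]
Choosing $M$, $\delta$ and $j$ in this order completes the proof.
\end{proof}

\section{Branch-and-bound with $\FL$}

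Call an avalanche a \emph{filler} if it consists of a single continuous variable. A relaxed solution that is fractional only on a filler lies on an edge of its box. There $g$ is linear and the hulls are exact, so the solution is feasible for \eqref{eq:P}. We first show that two fillers can confine the whole search to a few avalanches.

\begin{lemma}\label{lem:det}
Let the critical avalanche have threshold $\mu^*$. Let $W=[\mu_-,\mu_+]\subset(0,\infty)$ contain $\mu^*$, with endpoints that are not thresholds, and let $U$ be the union of the avalanches with thresholds in $W$. Put $\omega=b|U|(\mu_+-\mu_-)$. Suppose that
\begin{itemize}
\item[(a)] none of these avalanches is $3\kappa\omega$-degenerate, and
\item[(b)] on each side of $\mu^*$ they include a filler $A_i$ with $\gamma_i|\theta_i-\mu^*|>\OPT-\LB$.
\end{itemize}
Then every run of B\&B with $\FL$ stops after creating at most $2^{|U|+1}$ nodes.
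\end{lemma}
\begin{proof}
Call a box \emph{regular} if it arises from the root by branching at most once in each non-filler avalanche of $U$, and nowhere else. In a regular box, an avalanche of $U$ is \emph{free} if it has not been branched on. Otherwise the box allows exactly one of the values $\bm0$ and $\bm1$ on it, and we call it \emph{off} or \emph{on} accordingly. We show that every selected regular box either ends the run or has regular children. This bounds the depth by $|U|$.

\step{Minimizers on a regular box}
Let $Q$ be regular, let $\mu\in W$, and let $\bm y$ be a vertex of $Q$ that minimizes $L_\mu$. Put $S_\pm=S(\mu_\pm)$. The coordinatewise minimum $\bm y\wedge S_+$ lies in $Q$. If it differs from $\bm y$, then submodularity on $[0,1]^V$ gives
\[
L_\mu(\bm y)-L_\mu(\bm y\wedge S_+)\geqslant L_\mu(\bm y\vee S_+)-L_\mu(S_+)\geqslant L_{\mu_+}(\bm y\vee S_+)-L_{\mu_+}(S_+)>0,
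\]
a contradiction. Thus $\bm y\leqslant S_+$, and in the same way $\bm y\geqslant S_-$. Only the coordinates in $U=S_+\setminus S_-$ remain.

By (a), the avalanches of $U$ are pairwise nonadjacent. So $L_\mu(\bm y)-L_\mu(S_-)$ is a sum of multilinear functions, one for each of them. The function of $A_i$ equals $0$ at $\bm0$ and $(\theta_i-\mu)\gamma_i\in[-\omega,\omega]$ at $\bm1$. By (a) it exceeds $3\kappa\omega-\omega$ at all other $0/1$ points.

If a continuous variable of $A_i$ has been branched on, then $|A_i|\geqslant2$. Each new vertex is a convex combination, with both weights at least $1/\kappa$, of two adjacent $0/1$ points. At least one of these is neither $\bm0$ nor $\bm1$, so the value at the new vertex is at least $2\omega$.

Consequently $\bm y$ equals $\bm0$ on the off avalanches and $\bm1$ on the on avalanches. On a free avalanche $A_i$ it equals $\bm0$ if $\theta_i>\mu$, equals $\bm1$ if $\theta_i<\mu$, and is one of these two if $\theta_i=\mu$.

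\step{The multiplier stays in $W$}
A selected box $Q$ has $\LB(Q)\leqslant\OPT$. Let $Q$ also be regular. By the previous step, the slope of the concave function $\Lambda_Q$ drops by $\gamma_i$ at the threshold of each free avalanche. Fillers are always free. Let $A_i$ be the filler of (b) with $\theta_i>\mu^*$. If the left derivative of $\Lambda_Q$ at $\mu_+$ were nonnegative, its slope would be at least $\gamma_i$ on $(\mu^*,\theta_i)$. Then
\[
\LB(Q)\geqslant\Lambda_Q(\theta_i)\geqslant\Lambda(\mu^*)+\gamma_i(\theta_i-\mu^*)>\OPT,
\]
since $\Lambda_Q\geqslant\Lambda$ and $\Lambda(\mu^*)=\LB$. So this derivative is negative. Symmetrically, the right derivative at $\mu_-$ is positive. Hence $\Lambda_Q$ is maximized in $W$.

Every optimal solution of the relaxation on $Q$ is therefore $0/1$ outside at most one free avalanche. If there is no such avalanche, or it is a filler, the solution is feasible and the run ends. Otherwise any branching takes place in that avalanche, and the children are regular.
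\end{proof}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $N=N(\kappa,\varepsilon)$ with the following property. Suppose that (A1)--(A3) hold, the network has square-root separators, and $n\geqslant N$. Then with probability at least $1-\varepsilon$, either the root relaxation is infeasible, or $\OPT-\LB\leqslant N/n$ and every run of B\&B with $\FL$ returns an exact global optimum of \eqref{eq:P} after creating at most $N$ nodes.
\end{theorem}
\begin{proof}
We need only consider outcomes with a critical avalanche. By Theorem~\ref{thm:small}, \eqref{eq:theta} and \eqref{eq:crit}, there are integers $K$ and $M$ such that, outside an event of probability $\varepsilon/2$, the critical avalanche has size at most $K$ and threshold $\mu^*<M$. Put $m=\lceil b^2K\rceil$ and $R=m(m+1)+2$. Positive integers $T$ and $K_1$ are chosen below.

\step{Bad cells are rare}
Divide $[0,M)$ into cells $[j/n,(j+1)/n)$. To cell $j$ attach the intervals
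\[
J_k=\big[(j+kT)/n,\ (j+(k+1)T)/n\big],\qquad -R\leqslant k\leqslant R,
\]
and their union $W_j$. Almost surely, no endpoint is a threshold. Let $h=3\kappa bK_1(2R+1)T/n$. Call the cell \emph{bad} if one of the following holds:
\begin{enumerate}
\item $j\leqslant RT$, or some $J_k$ contains no threshold of a filler;
\item more than $K_1$ variables have their thresholds in $W_j$;
\item $W_j$ contains the threshold of an $h$-degenerate avalanche of size at most $K_1$.
\end{enumerate}

Choose $n/C$ continuous variables $v$ with disjoint sets $\Gamma(v)$, and let $J\subset(0,M+1)$ be an interval of length $T/n$. Suppose that all neighbours of $v$ have negative cost and that $c_v/\sum_{e\ni v}a_e\in J$. Then $\{v\}$ is a filler with threshold in $J$. These events are independent, and each has probability at least $T/(C_Mn)$. For large $n$, the expected number of cells of type 1 is therefore at most $(2R+1)Mne^{-T/C_M}+RT+1$.

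A point lies in at most $(2R+2)T$ of the sets $W_j$. So there are at most $(2R+2)Tn/K_1$ cells of type 2. By Lemma~\ref{lem:ties}, the expected number of cells of type 3 is bounded independently of $n$. Choosing $T$, then $K_1$, then the lower bound on $n$, we can make the expected number of bad cells at most $\beta n$ for any prescribed $\beta>0$.

Let $\nu_j$ count the avalanches of size at most $K$ with threshold in cell $j$. By \eqref{eq:crit}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:ties}, the probability that the critical avalanche has size at most $K$ and its threshold lies in a bad cell is at most
\[
\frac{\kappa bK}{n}\,\E\sum_{j\text{ bad}}\nu_j\leqslant\frac{\kappa bK}{n}\sqrt{\beta n\cdot C_KMn}.
\]
We take $\beta$ small enough to make this at most $\varepsilon/2$.

\step{The other cells give small trees}
Suppose that the critical avalanche $A_i$ has size at most $K$ and that $\mu^*$ lies in a cell $j$ that is not bad. Then condition (a) of Lemma~\ref{lem:det} holds for $W=W_j$, with $|U|\leqslant K_1$.

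Start from $S_{i-1}$, where the constraint falls short by at most $bK$. Take one filler from each of $J_1,\dots,J_m$ and raise these variables continuously, one after another, until $g=D$. The avalanches of $U$ are pairwise nonadjacent, so the fillers supply a total gain of at least $m/b\geqslant bK$, and each costs its threshold per unit of gain. The root relaxation covers the same shortfall at $\mu^*$ per unit. Hence
\[
\OPT-\LB\leqslant bK\,\frac{(m+1)T}{n}\leqslant\frac{m(m+1)T}{bn}<\frac{(R-1)T}{bn}.
\]
The fillers in $J_{-R}$ and $J_R$ have gain at least $1/b$, and their thresholds are at distance at least $(R-1)T/n$ from $\mu^*$. So condition (b) holds, and the tree has at most $2^{K_1+1}$ nodes.
\end{proof}

\subsection{Branch-and-bound with $\FR$}

The formulation $\FR$ multiplies the continuous factors of a term one at a time, in a fixed order, and relaxes each product by the inequalities of McCormick \cite{mcc}. We take the bounds of a partial product to be the products of the bounds. When all binary factors equal $1$, the last step is an ordinary McCormick relaxation \cite{nshb}.

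When B\&B stops, every leaf has bound at least $\OPT$. If all nodes of depth less than $d$ have smaller bounds, the tree therefore has at least $2^d$ nodes. The next lemma limits the progress made by $d$ branchings. From here on, constants may also depend on a fixed $\rho>0$.

\begin{lemma}\label{lem:depth}
Let $D\leqslant g(V)-\rho n$ and $d\leqslant n/C$. For either formulation, the bound at a node of depth at most $d$ exceeds the root bound by at most
\[
Cd\,\|\bm c\|_1/n+\max_{|X|\leqslant d}\sum_{v\in X}|c_v| .
\]
\end{lemma}
\begin{proof}
Take a convex combination of the root solution and the point $\bm1$, including their lifted variables, with weight $\beta$ on $\bm1$. This creates slack at least $\beta\rho n$ and adds at most $\beta\|\bm c\|_1$ to the cost. Now move the branched variables into the box of the node. This affects at most $\kappa d$ terms, and the relaxations of the other terms are unchanged. Give each affected term its multilinear value at the new point. That value lies in the hull of the term's graph, so both formulations allow it. The constraint loses at most $Cd$, which a weight $\beta=Cd/n$ covers.
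\end{proof}

\begin{theorem}\label{thm:rmc}
Assume (A1) and (A2), on any network. Suppose that at least $\rho n$ terms have three or more continuous factors, all with positive lower bounds, and that $\E\,g(S_0)+\rho n\leqslant D\leqslant g(V)-\rho n$. Then with high probability every run of B\&B with $\FR$ creates $2^{\Omega(n)}$ nodes.
\end{theorem}
\begin{proof}
Let $\Lambda^{rmc}\leqslant\Lambda$ be the Lagrangian dual function of the root relaxation given by $\FR$. We show that, with high probability, $\Lambda^{rmc}(\mu)\leqslant\OPT-\Omega(n)$ for all $\mu\geqslant0$. The root gap is then $\Omega(n)$. Also $\|\bm c\|_2^2\leqslant Cn$ with high probability, so the bound of Lemma~\ref{lem:depth} is at most $C\sqrt{dn}$, and the theorem follows.

\step{Extreme multipliers}
The slope of $\Lambda$ is $D-g(S(\mu))$. Each of the quantities
\[
g(S_0),\qquad\big|\{v:0<c_v\leqslant2b\mu_0\}\big|,\qquad\Big|\Big\{v:b\sum_{w\in\Gamma(v)}|c_w|\geqslant M-1\Big\}\Big|
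\]
has variance $O(n)$. The last two have means at most $C\mu_0n$ and $Cn/M$. By \eqref{eq:gain} and \eqref{eq:theta}, we can fix a small $\mu_0>0$ and a large $M$ so that, with high probability, the slope is at least $\rho n/2$ below $2\mu_0$ and at most $-\rho n/2$ above $M-1$. Since $\Lambda\leqslant\OPT$, the claim holds outside $[\mu_0,M]$.

\step{Multipliers in $[\mu_0,M]$}
Take one of the given terms, with continuous factors $x_1,\dots,x_k$ in the order of the recursion, and let $v$ be the variable $x_k$. Suppose that the cost of $x_1$ exceeds $bM$ and that all other neighbours of $v$ have negative cost. For $\mu\leqslant M$, every minimizer of $L_\mu$ then has $x_1$ at its lower bound and the other neighbours of $v$ at their upper bounds.

The partial product $\pi=\ell_1u_2\cdots u_{k-1}$ is at distance at least $1/C$ from its bounds $\underline\pi=\ell_1\cdots\ell_{k-1}$ and $\overline\pi=u_1\cdots u_{k-1}$. The McCormick inequalities let the lifted variable exceed $\pi x_k$ by
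\[
\min\big\{(\overline\pi-\pi)(x_k-\ell_k),\ (\pi-\underline\pi)(u_k-x_k)\big\}.
\]
At $y_v=1/2$, the relaxation can therefore overestimate $g$ by a constant $\alpha=\alpha(\kappa)>0$. Let $\gamma$ be the partial derivative of $g$ in $y_v$ at these values of the neighbours. If also $|c_v-\mu\gamma|\leqslant\alpha\mu_0$, then moving $y_v$ to $1/2$ lowers the relaxed Lagrangian by at least $\alpha\mu_0/2$.

Cover $[\mu_0,M]$ by a bounded number of intervals of length $\alpha\mu_0/b$. For each interval, the conditions above hold for all $\mu$ in it with probability at least $1/C$. Choose $\Omega(n)$ of the terms so that the sets $\Gamma(v)$ are disjoint. Their events are independent and their improvements add. With high probability, $\Lambda^{rmc}\leqslant\Lambda-\Omega(n)$ on all of $[\mu_0,M]$.
\end{proof}

If the mean costs are nonnegative, then $\E\,g(S_0)\leqslant g(V)/2$, so for small $\rho$ the permitted range of $D$ has length $\Omega(n)$. Consider the constraint $\sum_i\prod_{j=i}^{i+k-1}x_jz_j\geqslant D$ of \cite{nshb}, with fixed $k\geqslant3$, positive lower bounds, data as in (A1) and (A2), and $D$ uniform in this range. Theorems~\ref{thm:main} and~\ref{thm:rmc} both apply. On the same instances, $\FL$ gives a bounded tree and $\FR$ an exponential one.

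\section{Three-Dimensional Networks and Conclusions}

We now show that Theorem~\ref{thm:main} fails in three dimensions. Let the network be the torus $(\mathbb Z/q\mathbb Z)^3$, where $q$ is a power of two and $n=q^3$. Consider
\begin{equation}\label{eq:torus}
\text{minimize }\sum_v(3+\sigma\xi_v)\,y_v\quad\text{subject to}\quad\sum_{\text{edges }vw}y_vy_w\geqslant D,\quad\bm y\in[0,1]^V,
\end{equation}
where the $\xi_v$ are independent standard Gaussians. With $D$ uniform in $[n,2n]$, this program satisfies (A1)--(A3) for a suitable $\kappa=\kappa(\sigma)$. The proof below adapts the field-flipping argument of Ding and Zhuang \cite{dz} and the coarse-graining of Fisher, Fr\"ohlich and Spencer \cite{ffs}. Its constants are absolute.

\begin{theorem}\label{thm:3d}
There is $\sigma_0>0$ such that the following holds with high probability for each fixed $\sigma\in(0,\sigma_0]$. For all $D\in[n,2n]$, program \eqref{eq:torus} has $\OPT-\LB=\Omega(n^{2/3})$, and every run of B\&B with $\FL$ creates $\exp\big(\Omega(n^{2/3}/\sqrt{\log n})\big)$ nodes.
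\end{theorem}
\begin{proof}
Here $g(S)=3|S|-|\partial S|/2$. Up to an additive term that does not depend on $S$, the Lagrangian $L_1(S)$ equals
\[
H_\xi(S)=\tfrac12|\partial S|+\tfrac\sigma2\big(\xi(S)-\xi(V\setminus S)\big).
\]
Let $E(\xi)=\min_SH_\xi(S)$. Let $\xi^A$ be $\xi$ with its signs reversed on $A$, and put $Y_A=E(\xi)-E(\xi^A)$. If $\partial A\subseteq\partial S$, then $H_{\xi^A}(S\triangle A)=H_\xi(S)-|\partial A|/2$. Hence
\begin{equation}\label{eq:flip}
H_\xi(S)\geqslant E(\xi)+|\partial A|/2-Y_A .
\end{equation}
Call $S$ \emph{balanced} if $n/10\leqslant|S|\leqslant9n/10$. The first three steps show that, with high probability, every balanced set has $H_\xi(S)\geqslant E(\xi)+c_0q^2$ for a constant $c_0>0$.

\step{Choosing $A$}
Link two edges of $\partial S$ if they lie on a common unit square, and call the resulting components \emph{contours}. Each contour meets each unit square in an even number of edges. A contour with fewer than $q/4$ edges lifts to $\mathbb Z^3$, where unit squares generate all cycles. It therefore equals $\partial X$ for a finite set $X$, and $|X|\leqslant|\partial X|^{3/2}$ by isoperimetry.

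Let $S$ be balanced. For $m=1,2,4,\dots,q/4$, let $S^m$ be the symmetric difference of $S$ and the sets $X$ of all contours with fewer than $m$ edges. Then $\partial S^m$ consists of the remaining contours, and $|S^m\triangle S^{2m}|\leqslant\sqrt{2m}\,|\partial S^m|$.

Suppose that $|\partial S^m|<c_0n/m$ for all $m$. Summing gives $|S\triangle S^{q/4}|\leqslant5c_0n$, while $|\partial S^{q/4}|<4c_0q^2$. For small $c_0$ this contradicts the isoperimetric inequality on the torus. So there is a set $A$ with $\partial A\subseteq\partial S$ in one of the families
\[
\mathcal A(P,m)=\{A:\ |\partial A|=P,\text{ and every contour of $A$ has at least $m$ edges}\},\qquad P\geqslant c_0n/m\geqslant4c_0q^2 .
\]

\step{Counting coarse sets}
Fix such a family. For $r=1,2,4,\dots,q$, tile the torus by cubes of side $r$, and let $A^{(r)}$ be the union of the cubes that are at least half filled by $A$. Mark the faces between a cube in $A^{(r)}$ and a cube outside it. The isoperimetric inequality inside one cube gives $|A\triangle A^{(r)}|\leqslant CrP$. Inside the two cubes at a marked face, it gives at least $r^2/C$ edges of $\partial A$. So there are at most $CP/r^2$ marked faces, and they determine $A^{(r)}$ up to complementation. We claim that
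\begin{equation}\label{eq:count}
\log\big|\{A^{(r)}:A\in\mathcal A(P,m)\}\big|\leqslant CPr^{-2}\log(2r).
\end{equation}
We use $\sum_{i\leqslant k}\binom Ni\leqslant(eN/k)^k$ for $0<k\leqslant N$. If $r^2\geqslant m$, there are at most $3n\leqslant CPr^2$ faces to choose from, and \eqref{eq:count} follows.

If $r^2<m$, first list the cubes of side $r^2$ that meet $\partial A$. A walk around a spanning tree shows that a contour with $k\geqslant m$ edges meets at most $Ck/r^2$ such cubes. The list thus has at most $CP/r^2$ cubes, forming at most $P/m$ connected clusters, where touching cubes count as adjacent. Choosing one cube in each cluster and then exploring the clusters, we find at most
\[
(Cm^2)^{P/m}\,C^{P/r^2}\leqslant\exp\big(CPr^{-2}\log(2r)\big)
\]
lists. Given the list, the marked faces are chosen from at most $CPr^4$ faces. This proves \eqref{eq:count}.

\step{Bounding $Y_A$}
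Condition on $\xi$ outside $A\triangle A'$. Then $Y_A-Y_{A'}$ is an odd function of the remaining coordinates, with Lipschitz constant at most $\sigma|A\triangle A'|^{1/2}$. Gaussian concentration gives
\[
\Pr\big[|Y_{A^{(r)}}-Y_{A^{(2r)}}|>Pr^{-1/4}/30\big]\leqslant2\exp\big(-Pr^{-3/2}/(C\sigma^2)\big).
\]
For small $\sigma_0$, a union bound using \eqref{eq:count} shows that this happens for some $A\in\mathcal A(P,m)$ with probability at most $2\exp(-Pr^{-3/2})\leqslant2\exp(-4c_0\sqrt q)$. There are only polynomially many triples $(P,m,r)$, so with high probability it never happens.

Now $A^{(1)}=A$, $A^{(q)}\in\{\emptyset,V\}$ and $Y_\emptyset=Y_V=0$. Summing over $r$ gives $Y_A\leqslant P/4$. By \eqref{eq:flip}, every balanced $S$ has $H_\xi(S)\geqslant E(\xi)+c_0q^2$.

\step{The gap}
Consider the minimum of $H_\xi$ over $|S|<n/10$ and its minimum over $|S|>9n/10$. They have the same distribution and are $\sigma\sqrt n$-Lipschitz in $\xi$, so with high probability they differ by at most $\sqrt n\log n$. The smaller of them is $E(\xi)$. The first minimizer has $g<0.3n$ and the second has $g>2.4n$. The mixture of the two with $\E\,g=D$ shows that
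\[
\LB\leqslant D+\min_SL_1(S)+\sqrt n\log n .
\]
Let $\bm y$ be feasible, so that $\bm c^T\bm y=g(\bm y)+L_1(\bm y)$. If $g(\bm y)\geqslant D+n/10$, this is at least $D+\min_SL_1(S)+n/10$. Otherwise round the coordinates of $\bm y$ independently to a random set $S$. Then $\E\,L_1(S)=L_1(\bm y)$, and $g(S)$ has mean in $[n,2.1n]$ and variance $O(n)$. For large $n$, the set $S$ is thus balanced with probability at least $1/2$. In both cases
\[
\bm c^T\bm y\geqslant D+\min_SL_1(S)+c_0q^2/2 .
\]
Hence $\OPT-\LB=\Omega(q^2)$. With high probability $\|\bm c\|_1\leqslant Cn$ and $\max_v|c_v|\leqslant C\sqrt{\log n}$, so Lemma~\ref{lem:depth} gives the bound on the tree.
\end{proof}

\paragraph{Summary} For smoothed covering programs with one positive multilinear constraint, term-wise hulls give exact optima with bounded trees on bounded-degree networks with square-root separators. This can fail with recursive McCormick relaxations, and it can fail in three dimensions. The result is asymptotic: the constant $N$ comes from an iteration over scales and from Gaussian tail events, and it is far too large to predict running times. The experiment in \cite{nshb} uses data drawn from $(0,1)$ and a fixed right-hand side, so it is not itself an instance of our model. We leave open the cases of a fixed right-hand side, of several constraints, and of separator exponents between $1/2$ and $2/3$.

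\end{document}
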